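# A short proof that Kolmogorov–Smirnov type p-values can be computed stably in quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moscovich (2020) gave a numerically stable $O(n^2)$ algorithm for the probability that uniform order statistics stay below arbitrary bounds. It uses a Poisson process, a block decomposition and Fourier convolutions of two sizes, and its stability is supported by experiments.

We obtain the result from a one-line recursion: solve the classical first-passage equations, replacing each negative value by zero. A single identity, found by splitting on the last visit to the boundary, proves both correctness and stability. The relative error bound does not depend on the size of the p-value, down to the underflow range. Two-sided boundaries are covered by the same proof.

**Keywords:** Goodness-of-fit, Order statistics, Boundary crossing, Last-visit decomposition, Rounding error

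## 1. Introduction

Let $U_{(1)}\le\cdots\le U_{(n)}$ be a sorted sample of $n$ independent uniform variables on $[0,1]$. For $B_1,\dots,B_n\in[0,1]$, we wish to compute the non-crossing probability and its complement,

$$
\mathrm{NCPROB}(B_1,\dots,B_n):=\Pr[\forall i: U_{(i)}\le B_i],\qquad p:=1-\mathrm{NCPROB}(B_1,\dots,B_n). \tag{1}
$$

The corresponding problems for other distributions, and for the empirical distribution function, reduce to this one (Appendix A).

The main result of Moscovich (2020) is a numerically stable $O(n^2)$ algorithm for (1). Its correctness and running time are proved there, and its stability is tested by measuring relative errors of p-values. We prove all three properties for a simpler algorithm.

Replacing $B_i$ by $\min_{j\ge i}B_j$ leaves the event in (1) unchanged, so assume $B_1\le\cdots\le B_n$. If $B_1=0$, then $p=1$. Otherwise, for $i=1,2,\dots$, and as long as $B_i<1$, compute

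$$
x_i=\max\left\{0,\ \binom{n}{i-1}B_i^{i-1}(1-B_i)^{n-i+1}-\sum_{j<i}\binom{n-j+1}{i-j}\frac{(B_i-B_j)^{i-j}(1-B_i)^{n-i+1}}{(1-B_j)^{n-j+1}}\,x_j\right\} \tag{2}
$$

and return $\hat p=\sum_i x_i$. Each coefficient is a binomial probability and is evaluated through its logarithm.

**Theorem 1.**

(a) *The algorithm uses $O(n^2)$ operations and $O(n)$ memory. In exact arithmetic, $\hat p=p$.*

(b) *Run it on machine numbers $B_i$ in floating-point arithmetic with precision $u$ and smallest positive number $\tau$ (Section 4.3). Let $d\ge\tau$ be the least nonzero distance between two of the numbers $0,1,B_1,\dots,B_n$, and put $L=n\log(en/d)$. If $100Lu\le1$, then*

$$
|\hat p-p|\le 100Lu\cdot p+25n^2\tau. \tag{3}
$$

(c) *With the recursion written in the form (6) below, both statements also hold for*

$$
p=1-\Pr[\forall i: b_i\le U_{(i)}\le B_i],
$$

*where $b_1,\dots,b_n\in[0,1]$ are arbitrary and are included in the definition of $d$.*

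We count $\exp$ and $\log$ as single operations. Thus a binomial probability costs $O(1)$, as a Poisson probability does in Moscovich's analysis.

### 1.1. Outline

Section 2 recalls the statistical setting and Section 3 discusses earlier work. Section 4 collects the elementary facts we use. Theorem 1 is proved in Section 5, where the main step is Proposition 1. Section 6 evaluates the error bound in double precision.

## 2. Motivation

Under a continuous null distribution, many goodness-of-fit statistics can be written as $S=\max_i s_i(U_{(i)})$ with monotone functions $s_i$. Up to sign, the one-sided Kolmogorov–Smirnov, Higher Criticism and Berk–Jones statistics are of this kind. The event $S\le s$ imposes upper bounds on the order statistics if the $s_i$ increase, and lower bounds if they decrease. A p-value is therefore a crossing probability. So is the power against a given continuous alternative, after a transformation of the bounds.

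Multiple testing often calls for very small p-values. For this reason we compute $p$ directly and bound its relative error.

## 3. Existing methods

### 3.1. One-sided boundaries

Quadratic recursions that are correct in exact arithmetic are classical (Noé and Vandewiele, 1968; Kotel'nikova and Khmaladze, 1983; Shorack and Wellner, 2009, Section 9.3). The simplest we know is Bolshev's. With $\Psi_0=1$ and $\Psi_k=\mathrm{NCPROB}(B_1,\dots,B_k)$, splitting on the first violated bound gives

$$
\Psi_k=1-\sum_{j<k}\binom kj(1-B_{j+1})^{k-j}\,\Psi_j .
$$

This yields the operation count but not stability. If every $B_i$ equals $1/2$, binomial inversion shows that an error made at step $k$ reaches $\Psi_n$ multiplied by $\binom nk(-1/2)^{n-k}$. The absolute values of these factors add up to $(3/2)^n$.

The iterated integration method of Moscovich, Nadler and Spiegelman (2016) is also quadratic, but is reported to fail once $n$ reaches several tens of thousands. Noé's recursion adds only nonnegative terms and has rigorous error bounds (von Schroeder and Dickhaus, 2018), but its cost is cubic.

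Moscovich (2020) combines speed and stability by propagating the distribution of a Poisson process in blocks of steps. A long FFT convolution advances across each block. Short FFT convolutions find the probabilities of first crossings inside the block, and their contributions are subtracted. A suitable block length makes the total cost quadratic.

### 3.2. Two-sided boundaries

The FFT method of Moscovich and Nadler (2017) costs $O(n^2\log n)$. The determinant of Steck (1971) can be evaluated in quadratic time, but needs high-precision arithmetic (Wang and Miecznikowski, 2022).

Without the maximum, our recursion is not new. First-passage equations of this type go back to Feller (1948) and Durbin (1971), and in the one-sided case they are a rescaled variant of Steck's recursion. Splitting on the last visit is also standard, and Li and Siegmund (2015) use it to approximate these p-values. Proposition 1 is a finite, approximate form of the domination principle for Markov chains (Kemeny, Snell and Knapp, 1976).

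Our contribution is the observation that truncation at zero lets this principle control the rounding errors. We know of no earlier proof of stability for a quadratic algorithm with arbitrary bounds.

## 4. Technical background

### 4.1. Crossing a boundary means visiting a point

Let $N(t)=\#\{i:U_i\le t\}$. We say that $N$ *visits* $(t,k)$ if $N(t)=k$. The following fact is well known; see, for example, Figure 1 of Moscovich and Nadler (2017).

**Lemma 1.** *Let $B_1\le\cdots\le B_n$ and $b_1\le\cdots\le b_n$. Then $U_{(i)}>B_i$ for some $i$ if and only if $N$ visits one of the points $(B_i,i-1)$. Likewise, $U_{(i)}\le b_i$ for some $i$ if and only if $N$ visits one of the points $(b_i,i)$.*

*Proof.* The inequality $U_{(i)}>B_i$ says that $N(B_i)\le i-1$. Equality holds at the smallest such $i$, because either $i=1$ or $N(B_i)\ge N(B_{i-1})\ge i-1$.

The inequality $U_{(i)}\le b_i$ says that $N(b_i)\ge i$. Equality holds at the largest such $i$, because either $i=n$ or $N(b_i)\le N(b_{i+1})\le i$. Both converses are immediate. ∎

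Lower bounds, when present, are made monotone by replacing $b_i$ with $\max_{j\le i}b_j$. We set aside the cases $B_1=0$ and $b_n=1$, in which $p=1$. Any remaining point of Lemma 1 at time $0$ or $1$ is visited with probability zero and can be discarded. The events $U_{(i)}=b_i$ also have probability zero.

After merging the two lists and removing duplicates, we have $m\le2n$ distinct points $(t_i,k_i)$ with $0<t_1\le\cdots\le t_m<1$ and

$$
p=\Pr[A_1\cup\cdots\cup A_m],\qquad A_i:=\{N(t_i)=k_i\}. \tag{4}
$$

Every $A_i$ has positive probability. In the one-sided problem, $(t_i,k_i)=(B_i,i-1)$.

### 4.2. Binomial transitions

Given $N(t)=k$, the observations in $[0,t]$ and in $(t,1]$ form independent uniform samples of sizes $k$ and $n-k$. Hence $N$ is a Markov process. Put

$$
a_i:=\Pr[A_i],\qquad K_{ij}:=\Pr[A_i\mid A_j]\quad(j\le i),
$$

so that $K_{ii}=1$. For $j<i$, we have $K_{ij}=0$ if $t_i=t_j$ or $k_i<k_j$. Otherwise,

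$$
K_{ij}=\frac{(t_i-t_j)^{k_i-k_j}}{(k_i-k_j)!}\cdot\frac{(1-t_i)^{n-k_i}}{(n-k_i)!}\cdot\frac{(n-k_j)!}{(1-t_j)^{n-k_j}}. \tag{5}
$$

The same formula, with $(0,0)$ in place of $(t_j,k_j)$, gives $a_i$.

### 4.3. Floating-point arithmetic

We use the usual model of binary arithmetic with gradual underflow (Higham, 2002, Chapters 2 and 3). The symbol $\langle r\rangle$ denotes a factor in $[e^{-ru},e^{ru}]$, possibly different at each occurrence.

An operation $+,-,\times,\exp$ or $\log$ with exact result $z$ returns $z\langle1\rangle+\theta$, where $|\theta|\le\tau\le u$. The returned value is nonnegative if $z$ is. The underflow term $\theta$ vanishes for sums, differences, logarithms and multiplications by an integer. Comparisons, integers up to $1/u$, and halvings of numbers at least $2$ are exact. All our intermediate quantities are $O(L)$, so overflow does not arise.

## 5. Proposed algorithm

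In the notation above, the algorithm is

$$
x_i=\max\Big\{0,\ a_i-\sum_{j<i}K_{ij}x_j\Big\}\quad(i=1,\dots,m),\qquad \hat p=\sum_{i=1}^m x_i. \tag{6}
$$

For a one-sided boundary this is (2). We do not follow errors from one step to the next. We show instead that every nonnegative vector that nearly satisfies (6) has nearly the right sum.

**Definition 1.** Let $\varepsilon,\sigma\ge0$. A vector $x\in[0,\infty)^m$ is an *$(\varepsilon,\sigma)$-solution* if the numbers $y_i:=\sum_{j\le i}K_{ij}x_j$ satisfy

$$
y_i\ge e^{-\varepsilon}a_i-\sigma\ \text{ for all } i,\qquad\quad y_i\le e^{\varepsilon}a_i+\sigma\ \text{ whenever } x_i>0 .
$$

**Proposition 1.** *Every $(\varepsilon,\sigma)$-solution satisfies*

$$
e^{-\varepsilon}p-m\sigma\ \le\ \sum_j x_j\ \le\ e^{\varepsilon}p+m\sigma .
$$

*Proof.* Let $I\subseteq\{1,\dots,m\}$ contain every $j$ with $x_j>0$. For $i\in I$, put

$$
w_i:=\Pr[\text{no } A_l \text{ with } l\in I,\ l>i \text{ occurs}\mid A_i]\in[0,1].
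$$

Split on the last $i\in I$ for which $A_i$ occurs, first unconditionally and then given $A_j$. This gives

$$
\sum_{i\in I}w_ia_i=\Pr\Big[\bigcup_{i\in I}A_i\Big],\qquad\quad \sum_{i\in I,\ i\ge j}w_iK_{ij}=1\quad(j\in I), \tag{7}
$$

where the second equation uses the Markov property at time $t_i$. Multiplying it by $x_j$ and summing over $j$, we obtain

$$
\sum_jx_j=\sum_{i\in I}w_iy_i. \tag{8}
$$

For $I=\{1,\dots,m\}$, the first sum in (7) equals $p$, so (8) gives the lower bound. For $I=\{i:x_i>0\}$, that sum is at most $p$, so (8) gives the upper bound. ∎

In exact arithmetic, (6) gives $y_i\ge a_i$, with equality whenever $x_i>0$. Thus $x$ is a $(0,0)$-solution and $\hat p=p$. This proves correctness, and it remains to count operations and roundings. From here on, assume $100Lu\le1$, and note that $m\le 2n\le2L$.

**Proposition 2.** *After $O(n\log n)$ preparatory operations, each $a_i$ and $K_{ij}$ can be evaluated in $O(1)$ operations. In floating point, the result is the true value times $\langle22L\rangle$, plus an error of at most $\tau$.*

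*Proof.* Form $0!,\dots,n!$ by a running product, halving as needed to keep it in the form $f2^g$ with $1\le f<2$. Tabulate $\log k!$ as $\log f+g\log2$.

Zero coefficients are recognized by comparisons. For the others, the logarithm of (5) is a sum of three terms $\pm k\log t$ and three terms $\mp\log k!$. Here $d\le t\le1$, each $k$ is at most $n$, and the three values of $k$ add up to at most $2n$.

Rounding turns $t$ into $t\langle1\rangle$ and $k!$ into $k!\langle k\rangle$. This moves the sum by at most $4nu$, and leaves six terms whose absolute values total at most $2n(\log(n/d)+2u)\le2L$. Each term then undergoes at most three roundings when it is formed and five when it is added. Since $u\le0.01$, the error in the logarithm is at most

$$
4nu+2L(e^{8u}-1)\le21Lu .
$$

Exponentiation contributes one more rounding and an underflow term. ∎

**Proposition 3.** *The vector $x$ computed from (6) in floating point is a $(46Lu,\,6m\tau)$-solution.*

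*Proof.* Let $\hat a_i$ and $\hat s_i$ be the computed values of $a_i$ and $\sum_{j<i}K_{ij}x_j$. Then $x_i=\max\{0,\hat a_i-\hat s_i\}\langle1\rangle$. Hence $0\le x_i\le e^u\hat a_i\le2$, and

$$
x_i\langle1\rangle+\hat s_i\ge\hat a_i,\qquad\text{with equality if } x_i>0 .
$$

All terms on the left are nonnegative, so their rounding factors can be taken outside the sum. By Proposition 2,

$$
y_i\langle22L+m\rangle\ge a_i\langle22L\rangle+\theta_i,\qquad\text{with equality if } x_i>0,
$$

where $\theta_i$ collects the underflow terms. Each product $K_{ij}x_j$ contributes at most $(2\tau+\tau)e^{mu}\le4\tau$ to it, and $\hat a_i$ contributes at most $\tau$. Thus $|\theta_i|\le4m\tau$. Divide by the factor on the left, and use $m\le2L$ and $e^{24Lu}<3/2$. ∎

*Proof of Theorem 1.* By (4), it suffices to treat (6), which covers both the one-sided and the two-sided problem. It uses $O(m^2)=O(n^2)$ coefficients, each once and at cost $O(1)$. Only the points, the table and $x$ are stored. Exactness was shown after Proposition 1.

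In floating point, the final summation gives $\hat p=\langle m\rangle\sum_i x_i$. Propositions 1 and 3, with $m\le 2n\le 2L$, therefore yield

$$
e^{-48Lu}p-25n^2\tau\ \le\ \hat p\ \le\ e^{48Lu}p+25n^2\tau .
$$

Since $|e^z-1|\le2|z|$ for $|z|\le1$, this implies (3). ∎

## 6. Accuracy in double precision

IEEE double precision, with faithfully rounded $\exp$ and $\log$, satisfies the model with $u=2^{-52}$ and $\tau=2^{-1074}$. The relative error term $100Lu$ in (3) is then below the following values.

| $n$ | Bounds with $d\ge10^{-12}$ | Arbitrary bounds |
|---|---|---|
| $10^4$ | $10^{-8}$ | $2\cdot10^{-7}$ |
| $10^5$ | $10^{-7}$ | $2\cdot10^{-6}$ |
| $10^6$ | $10^{-6}$ | $2\cdot10^{-5}$ |

The additive term is below $10^{-309}$ throughout. These are worst-case guarantees, and they extend to the largest sample size tested by Moscovich (2020). We have run no benchmarks and make no claim about wall-clock times.

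**Remark 1.** The estimate $1-\hat p$ of NCPROB has the absolute error (3), plus one rounding. We do not claim a small relative error when NCPROB itself is tiny. Moscovich (2020) gives no such guarantee either, and von Schroeder and Dickhaus (2018) found that the earlier FFT method loses relative accuracy in that regime.

**Remark 2.** If stability is dropped from the statement, Bolshev's derivation is already as short as possible for practical purposes and needs no transcendental functions. We claim no gain for that weaker statement. For the full statement, the difference lies in (8): the error at step $i$ is multiplied by a probability $w_i$, whereas in Bolshev's recursion the multiplier can be exponentially large.

## 7. Conclusion

A stable quadratic algorithm for boundary crossing needs no Poisson process, Fourier transform or block length. The first-passage recursion, truncated at zero, is enough. Identity (8) proves that it is correct, and a count of roundings turns the same identity into a relative error bound for one-sided and two-sided p-values.

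## Appendix A. Reduction of the other formulations to (1)

Both reductions are standard (Steck, 1971; Moscovich, 2020).

A sample from any distribution function $F$ can be realized as $X_i=F^{-1}(U_i)$, using the generalized inverse. Then $X_{(i)}\le\beta_i$ exactly when $U_{(i)}\le F(\beta_i)$, which is (1) with $B_i=F(\beta_i)$.

Next, let $b:[0,1]\to\mathbb R$, and consider the event that $b(t)\le N(t)$ for all $t$. It is empty if $b$ exceeds $n$ somewhere. Otherwise, since $N$ takes values in $\{0,\dots,n\}$, it says that for each $i=1,\dots,n$ we have $N(t)\ge i$ whenever $b(t)>i-1$. Now $N(t)\ge i$ means $U_{(i)}\le t$. The event is therefore the one in (1), with $B_i=\inf\{t:b(t)>i-1\}$ and the convention $\inf\emptyset=1$.
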